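# Independent vs Systematic Sampling with Shuffling: Tight Uniform Deviation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

To draw $n$ out of $N$ items with unequal probabilities, a classical alternative to **i.i.d. sampling** is **shuffled systematic sampling**, which permutes the items, lays them end to end, and reads off $n$ equally spaced points. The method dates from 1950, yet to our knowledge no exponential tail bound in terms of its sample size was known. We prove a Hoeffding inequality that depends neither on $N$ nor on the probabilities. More generally, uniformly over *any* bounded function class, the error of the sample mean is at most a constant times its expected value under i.i.d. sampling, plus $O(\sqrt{\log(1/\delta)/n})$. A matching lower bound shows that the last term persists even when the variance is small. As a result, leverage score sampling needs $\Theta(d^2)$ rows. Finally, a modification called **flooring** doubles the sample size and restores variance-sensitive bounds, so that $O(d\log d)$ rows suffice.

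## 1 Introduction

Many learning algorithms replace a large weighted dataset by a small random subset. Examples include coresets, active regression, importance-sampled minibatches and particle methods. Their analyses usually assume independent draws and rest on one fact: with high probability, sample averages are accurate uniformly over a class of functions.

**Systematic sampling** (Madow, 1949) is a popular substitute for independent draws. Each item occupies an interval whose length is its inclusion probability, and a randomly offset unit grid selects the items that it hits. The method takes one pass, returns exactly $n$ distinct items, and has exactly the prescribed marginals. It is used in surveys, in particle filters (Carpenter et al., 1999), and in online subset selection (Mukhopadhyay et al., 2022). For a bad ordering of the items its error does not decrease with $n$ at all, and the traditional remedy is to shuffle first (Goodman & Kish, 1950).

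Whether shuffling makes the method as reliable as independent sampling has remained unclear. Work from Hartley & Rao (1962) to van Berkel & Vondenhoff (2026) studies variances and pairwise inclusion probabilities. Douc et al. (2005) observed in simulations that shuffling repairs their counterexample, and expected a theory of systematic resampling to be very hard. The standard tool for dependent samples, negative association, fails for this method.

Our starting point is the *synchronized shuffling* of Yun et al. (2022). In their distributed optimization method, all machines read cyclic shifts of one shared permutation. Each machine is noisy, but together the shifts cover the dataset exactly, so the noise cancels. We use this idea as a method of proof. A systematic sample is one of a continuum of synchronized shifts of the same shuffle, and their average has no error. We pass from that average to the actual sample by averaging over shorter and shorter windows of shifts.

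### 1.1 Our contributions

- In Section 3, we prove a Hoeffding inequality for shuffled systematic sampling (Theorem 1). We then compare its uniform deviations with those of i.i.d. sampling over an arbitrary bounded class (Theorem 2). All constants are universal. Appendix A compares these results with earlier work.
- In Section 4, we show that the bounds are *tight*. A set that should receive $t$ sample points can receive none with probability $e^{-O(1+t^2/n)}$ (Theorem 3). Hence multiplicative Chernoff and Bernstein inequalities are false.
- In Section 5, we *bypass* this lower bound by raising the smallest probabilities to a common floor (Theorem 4).

## 2 Problem setup

**Notation.** Let $[N]=\{1,\dots,N\}$. We identify functions on $[N]$ with vectors. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

**Sampling task.** We must select $n$ items so that item $i$ is included with probability $p_i$.

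**Assumption 1 (Inclusion probabilities).** We have $0<p_i<1$ for all $i\in[N]$, and $n=\sum_ip_i$ is an integer.

> **Algorithm 1: Shuffled systematic sampling**
> 1. Draw a uniform permutation $\sigma$ of $[N]$ and an independent $U\sim\mathrm{Unif}[0,1)$.
> 2. Set $S_k=U+\sum_{j\le k}p_{\sigma(j)}$ for $0\le k\le N$.
> 3. Set $O_{\sigma(k)}=\lfloor S_k\rfloor-\lfloor S_{k-1}\rfloor$ and return $\{i:O_i=1\}$.

The algorithm also makes sense for expected counts $p_i\ge1$. The vector $O-p$ then depends only on their fractional parts, so this case reduces to Assumption 1.

**Definition 1 (Sampling errors).** The error of Algorithm 1 on $f\in\mathbb R^N$ is
$$X(f)=\sum_i(O_i-p_i)f_i .$$
Let $Z_1,Z_2,\dots$ be i.i.d. with law $w=p/n$, and let $w(f)=\sum_iw_if_i$. The i.i.d. benchmark for a class $\mathcal F$ is
$$D_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{k=1}^n\big(f(Z_k)-w(f)\big)\Big| .$$

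Dividing either quantity by $n$ gives the error of a sample mean.

## 3 Deviation analysis of shuffled systematic sampling

### 3.1 Upper bound for a single function

**Theorem 1 (Hoeffding inequality).** Under Assumption 1, for all $f\in[-1,1]^N$ and $\lambda\in\mathbb R$,
$$\mathbb Ee^{\lambda X(f)}\le e^{C\lambda^2n}.$$
In particular, $\mathbb P(|X(f)|\ge t)\le2e^{-t^2/(4Cn)}$ for all $t>0$.

*Proof.* See Appendix B.4. We show that a change of measure with relative entropy $u$ moves the inclusion probabilities by $O(\sqrt{nu})$ in $\ell_1$. Under such a change, the positions of most items modulo $1$ still have nearly the same law. Averaging over a window of shifts therefore makes the probabilities of short items nearly proportional to their lengths, and barely affects long items. Every shift selects exactly $n$ items, which determines the proportionality constant at each scale. ∎

The difficulty lies in the regime $N\gg n$. Moving one item displaces all items that it passes, and can change the entire sample. The bound must also avoid paying for each of the $N$ steps of the shuffle.

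### 3.2 Upper bound for a function class

**Theorem 2 (Comparison with i.i.d. sampling).** Under Assumption 1, for every $\mathcal F\subset[-1,1]^N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}|X(f)|\le C\Big(D_n(\mathcal F)+\sqrt{n\log(2/\delta)}\Big).$$

*Proof.* See Appendix B.7. We discard the shortest items, up to total mass $O(\sqrt{n\log(2/\delta)})$. On the rest, we prove a Bernstein inequality whose variance has an extra term of small Gaussian width. We also cover almost all of the sample by independent samples of size $O(n)$. By a decomposition theorem for empirical processes, these two properties suffice for every class. ∎

#### 3.2.1 Discussion of Theorem 2

**Learning from a systematic sample.** Every bound on $D_n(\mathcal F)$, such as a Rademacher bound, now applies to Algorithm 1. For indicator classes of VC dimension $d$, we have $D_n\lesssim\sqrt{nd}$. Thus
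$$n=O\big((d+\log(1/\delta))/\varepsilon^2\big)$$
gives uniform accuracy $\varepsilon$, as for i.i.d. sampling. Empirical risk minimization on the sample then has excess risk at most $2\varepsilon$ under $w$.

**Vector-valued sums.** Let $g_1,\dots,g_N$ lie in the unit ball of a Hilbert space. Linear test functions give $\|\sum_i(O_i-p_i)g_i\|\lesssim\sqrt{n\log(2/\delta)}$ with probability $1-\delta$. This covers gradient estimates and kernel mean embeddings.

**Why is Theorem 1 not enough?** A union bound over a VC class costs $d\log N$. Ordinary chaining would need smaller deviations for sets of smaller mass, and the next section shows that this fails.

## 4 Matching lower bounds

The term $D_n(\mathcal F)$ is necessary. With equal probabilities, Algorithm 1 returns a uniform $n$-subset, which approaches an i.i.d. sample as each item is split into many copies. The second term is necessary too, even for a single function of small variance.

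**Theorem 3 (Lower bound).** For every integer $n\ge1$ and $0<t\le n/4$, there are probabilities satisfying Assumption 1 and a set $A$ with $\sum_{i\in A}p_i=t$ such that
$$\mathbb P(\text{no item of }A\text{ is selected})\ge\exp(-7-80t^2/n).$$

*Proof.* See Appendix C. The set $A$ has $n$ items of length $\theta=t/n$, and there are $n$ other items of length $1-\theta$. Modulo $1$, the steps are a shuffled balanced sequence of signs times $\theta$. Such sequences also drive the lower bounds of Yun et al. (2022). The resulting walk has no drift, so it may never reach an integer. ∎

**No fast rates.** Independent or negatively associated sampling misses $A$ with probability at most $e^{-t}$. Algorithm 1 can miss a set of mass $\sqrt n$ with constant probability. For $\delta\le e^{-8}$, hitting one set of $w$-measure $\varepsilon\le1/4$ with probability $1-\delta$ can require $n\gtrsim\log(1/\delta)/\varepsilon^2$.

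**Leverage score sampling needs $\Theta(d^2)$ rows.** Let $\sum_ia_ia_i^\top=I_d$ and $p_i=n\|a_i\|^2/d$. The goal is that $\Sigma=\sum_iO_ia_ia_i^\top/p_i$ satisfy $\|\Sigma-I_d\|\le\varepsilon$.

For the upper bound, take the functions $f_v(i)=\langle a_i,v\rangle^2/\|a_i\|^2$ with $\|v\|=1$. The matrix Bernstein inequality (Tropp, 2015) gives $D_n\lesssim\sqrt{(n/d)\log2d}+\log2d$. Since $\|\Sigma-I_d\|=(d/n)\sup_v|X(f_v)|$, Theorem 2 shows that $n=O(d^2\log(2/\delta)/\varepsilon^2)$ suffices.

For the lower bound, let $d\ge4$ and let $d-1$ divide $n$. Take $n$ rows equal to $e_1/\sqrt n$, and $n/(d-1)$ rows equal to $\sqrt{(d-1)/n}\,e_j$ for each $j\ge2$. This is the instance of Theorem 3 with $\theta=1/d$, so $\Sigma$ is singular with probability at least $\exp(-7-80n/d^2)$. For $\varepsilon=1/2$ and $\delta\le e^{-8}$, the sample complexity is therefore $\Theta(d^2\log(1/\delta))$.

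## 5 Flooring: how to recover variance-sensitive bounds

In Theorem 3, the short items have too little total mass to push the walk around the circle. This suggests the following condition.

**Assumption 2 (Floor).** We have $p_i\ge n/(2N)$ for all $i$.

The condition is easy to enforce. If $2n\ge N$, keep all items. Otherwise replace $p_i$ by $\max\{p_i,\theta\}$, choosing $\theta\in[n/N,1)$ so that the new probabilities sum to $2n$. They satisfy Assumption 2 with sample size $2n$. We call this step **flooring**. It resembles the defensive mixtures of Hesterberg (1995), which serve to bound importance weights. Here its role is to control dependence.

**Theorem 4 (Upper bound with a floor).** Under Assumptions 1 and 2, let $\mathcal F\subset[-1,1]^N$ and $V=n\sup_{f\in\mathcal F}\mathrm{Var}_w(f)$. With probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}|X(f)|\le C\Big(D_n(\mathcal F)+\sqrt{V\log(2/\delta)}+\log(2/\delta)\Big).$$

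The proof is in Appendix B.7. Up to the constant, this is the upper-tail bound that Talagrand's inequality gives for i.i.d. samples.

For leverage scores, suppose that the floored probabilities satisfy $p_i\ge K\|a_i\|^2$, and take $f_v(i)=K\langle a_i,v\rangle^2/p_i$. Then $V\le K$, $D_n\lesssim\sqrt{K\log2d}+\log2d$, and $\|\Sigma-I_d\|=\sup_v|X(f_v)|/K$. Rows with $K\|a_i\|^2\ge1$ are kept outright. Hence $O(d\log(2d/\delta)/\varepsilon^2)$ rows suffice for $\varepsilon\le1$.

## 6 Conclusion

Shuffled systematic sampling inherits the additive uniform convergence bounds of i.i.d. sampling for all inclusion probabilities. It does not inherit the variance-sensitive bounds, but flooring recovers them at twice the sample size. Our constants are not optimized, and finding the best constant in Theorem 1 remains open.

## A Comparisons with existing results

**Systematic sampling.** Hartley & Rao (1962) derive asymptotic variance formulas for Algorithm 1, and van Berkel & Vondenhoff (2026) give formulas for its pairwise inclusion probabilities. Second moments yield only polynomial tails for a single function. For a fixed ordering, Douc et al. (2005) and Gerber et al. (2019) show that convergence can fail.

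**Equal probabilities.** In this case Theorem 1 is due to Hoeffding (1963), with a refinement by Serfling (1974). Yun et al. (2022) prove a vector version for averages over independent permutations.

**Other designs.** Conditional Poisson and pivotal sampling are negatively dependent (Brändén & Jonasson, 2012). Exponential inequalities for the former appear in Bertail & Clémençon (2019), and leverage score guarantees for the latter in Shimizu et al. (2024). Theorem 3 rules out such multiplicative guarantees for Algorithm 1.

**Techniques.** The change-of-measure method is due to Marton (1986) and Bobkov & Götze (1999). Lemma 6 is in the spirit of entropy subadditivity for permutations (Carlen et al., 2006). Reading the shuffle in both directions is suggested by the decomposition of Lyons & Zheng (1988).

## B Proofs of upper bounds

### B.1 Proof outline

The proofs have three steps:

1. Show that a change of measure leaves item positions almost identically distributed (B.2).
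2. Compare synchronized shifts across scales (B.3), which gives Theorem 1 (B.4).
3. Prove a Bernstein inequality and a covering lemma (B.5, B.6), and combine them (B.7).

Let $P$ be the law of $(\sigma,U)$. Throughout, $Q$ is another law with finite relative entropy $\mathrm{KL}=\mathrm{KL}(Q\|P)$.

**Lemma 5.** Let $G$ be an event, $Y$ a bounded random variable, and $\psi$ a nondecreasing function. If $\mathbb E_QY\le\psi(\mathrm{KL})$ whenever $Q(G)=1$, then $P(G\cap\{Y>\psi(u)\})\le e^{-u}$ for all $u\ge0$.

*Proof.* Otherwise, conditioning $P$ on this event gives a law $Q$ with $\mathrm{KL}<u$ and $\mathbb E_QY>\psi(u)$. ∎

**Synchronized shifts.** Item $i=\sigma(k)$ starts at $A_i=S_{k-1}\bmod1$ and ends at $B_i=S_k\bmod1$. For $x\in\mathbb R$, let
$$O_i(x)=\mathbf 1\{A_i\in[x-p_i,x)+\mathbb Z\}.$$
This is the output of Algorithm 1 with the same permutation and offset $U-x$. Hence $O_i(0)=O_i$, and
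$$\int_0^1O_i(x)\,dx=p_i,\qquad\sum_iO_i(x)=n\quad\text{for every }x.\tag{1}$$

Since $S_N\equiv S_0\pmod1$, the following bijections preserve $P$ and act as stated.

- *Shift:* replace $U$ by $U-x\bmod1$. This turns $O_i$ into $O_i(x)$.
- *Rotation:* move the first $k$ items to the end and replace $U$ by $S_k\bmod1$. This fixes every $A_i$.
- *Reflection:* reverse $\sigma$ and replace $U$ by $-U\bmod1$. This turns $A_i$ into $-B_i$.

### B.2 An entropy inequality for item positions

Let $\mu_i$ and $\nu_i$ be the laws of $A_i$ and $B_i$ under $Q$. The multisets of start points and end points coincide, so
$$\bar\mu:=\frac1N\sum_i\mu_i=\frac1N\sum_i\nu_i .$$
Write $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$, and define
$$h_i^2=H^2(\mu_i,\bar\mu)+H^2(\nu_i,\bar\mu),\qquad I=\sum_ih_i^2 .$$

**Lemma 6.** $I\le16\,\mathrm{KL}$.

*Proof.* Let $\pi$ be the uniform law on $[N]$. Let $\Gamma_k$ be the law of $(\sigma(k),S_{k-1}\bmod1)$ under $Q$, with second marginal $\lambda_k$. The averages over $k$ of $\Gamma_k$ and $\pi\otimes\lambda_k$ are $\frac1N\sum_i\delta_i\otimes\mu_i$ and $\pi\otimes\bar\mu$. Joint convexity of $H^2$ gives
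$$\sum_iH^2(\mu_i,\bar\mu)\le\sum_{k=1}^NH^2(\Gamma_k,\pi\otimes\lambda_k).\tag{2}$$

Consider $k\le\lceil N/2\rceil$. The set $R_k=\{\sigma(k),\dots,\sigma(N)\}$ has size $r\ge\lceil N/2\rceil$. Let $\Gamma_k'$ be the joint law under $Q$ of a uniform element of $R_k$ and $S_{k-1}\bmod1$. Data processing and the chain rule along $U,\sigma(1),\sigma(2),\dots$ give
$$\sum_k\mathrm{KL}(\Gamma_k\|\Gamma_k')\le\mathrm{KL}.$$

Next, let $\alpha$ be any law on $r$-subsets of $[N]$, and let $\theta$ be the law of a uniform element of a set drawn from $\alpha$. By Maclaurin's inequality, $\prod_{i\in R}(N\theta_i)$ has mean at most $1$ for a uniform $r$-subset $R$. The variational formula for relative entropy then gives
$$r\,\mathrm{KL}(\theta\|\pi)=\mathbb E_{R\sim\alpha}\sum_{i\in R}\log(N\theta_i)\le\mathrm{KL}(\alpha\|\mathrm{Unif}).$$
Under $P$, the set $R_k$ is uniform and independent of $S_{k-1}\bmod1$. Applying the last display conditionally on $S_{k-1}\bmod1$ therefore yields $\mathrm{KL}(\Gamma_k'\|\pi\otimes\lambda_k)\le\mathrm{KL}/r$. These terms also sum to at most $\mathrm{KL}$.

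The distance $H$ is a metric, and $H^2$ is bounded by relative entropy. So the terms $k\le\lceil N/2\rceil$ contribute at most $4\,\mathrm{KL}$ to (2). Rotation gives the same bound for the other terms. Reflection gives the same total for the $\nu_i$. ∎

From now on we view $\mu_i,\nu_i,\bar\mu$ as $1$-periodic measures on $\mathbb R$. Let $\Delta_i=|\mu_i-\bar\mu|+|\nu_i-\bar\mu|$. Apply $|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ to densities and use Cauchy–Schwarz. For $\varphi\ge0$ supported in $[-8,8]$, this gives
$$\int\varphi\,d\Delta_i\lesssim h_i\Big(\int\varphi^2d\bar\mu\Big)^{1/2}+h_i^2\|\varphi\|_\infty .\tag{3}$$
Similarly, $a\le2b+2(\sqrt a-\sqrt b)^2$ gives, for $B\subset[-8,8]$,
$$\alpha(B)\lesssim\beta(B)+h_i^2\qquad\text{for all }\alpha,\beta\in\{\mu_i,\nu_i,\bar\mu\}.\tag{4}$$

### B.3 Comparing synchronized shifts across scales

Sort the items by decreasing length. Split the list into nonempty consecutive classes $C_1,\dots,C_L$ with scales $s_\ell\le1$ such that
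$$s_{\ell+1}\le s_\ell/2,\qquad s_\ell/8<p_i\le s_\ell\quad(i\in C_\ell).$$
The nonempty dyadic classes $\{i:2^{-k-1}<p_i\le2^{-k}\}$ are one valid choice. Define
$$T_\ell=C_\ell\cup\dots\cup C_L,\qquad M_\ell=\sum_{i\in T_\ell}p_i,\qquad\bar y_\ell=\frac1{M_\ell}\sum_{i\in T_\ell}p_iy_i\quad(y\in\mathbb R^N),$$
with $T_{L+1}=\emptyset$ and $\bar y_{L+1}=0$. Also let $J_\ell=[-s_\ell,s_\ell)$ and $v_\ell=\bar\mu(J_\ell)$.

Write $q_i(x)=\mathbb E_QO_i(x)=\mu_i([x-p_i,x))$ and $q_i=q_i(0)$. Let $j_\ell$ minimize $h_j$ over $j\in C_\ell$, and set $a_\ell=p_{j_\ell}$. We average over a window of shifts of this length:
$$z_i^\ell=\frac1{a_\ell}\int_0^{a_\ell}q_i(x)\,dx,\qquad\rho_\ell=\frac1{M_\ell}\sum_{i\in T_\ell}z_i^\ell .$$
Finally, set $\kappa_L=0$ and, for $\ell<L$,
$$\kappa_\ell(x)=\big[(1-x/a_\ell)_+-(1-x/a_{\ell+1})_+\big]\mathbf 1\{x\ge0\}.$$
These functions are nonnegative and satisfy $\sum_{k\ge\ell}\kappa_k\le\mathbf 1_{J_\ell}$.

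**Lemma 7.** For all $y\in\mathbb R^N$ and $r\in[L+1]$,
$$|\mathbb E_QX(y)|\lesssim\sqrt{IV_r}+I\|y\|_\infty+|\mathrm{Rem}_r|,$$
where $\mathrm{Rem}_r=\sum_{i\in T_r}y_i(q_i-p_i\rho_r)$ and
$$V_r=\sum_{\ell<r}\sum_{i\in C_\ell}\Big[(y_i^2+\bar y_{\ell+1}^2)v_\ell+\sum_{\ell\le k<r}\bar y_{k+1}^2\int\kappa_k\,d\bar\mu\Big].$$

*Proof.* **Changing the window.** For $x\ge0$ we have $q_i(x)-q_i=(\mu_i-\nu_i)([0,x))$. Averaging over $x\in[0,a_\ell]$ gives
$$z_i^\ell-q_i=\int_{[0,\infty)}(1-x/a_\ell)_+\,d(\mu_i-\nu_i)(x).$$
Therefore, for every $i$,
$$|z_i^\ell-q_i|\le\Delta_i(J_\ell),\qquad|z_i^\ell-z_i^{\ell+1}|\le\int\kappa_\ell\,d\Delta_i\quad(\ell<L).\tag{5}$$

**Within one class.** Fix $\ell$, and write $a=a_\ell$ and $j=j_\ell$. By Fubini's theorem,
$$az_i^\ell=\int_0^{p_i}\mu_i([-t,a-t))\,dt .$$
Since $p_j=a$, we have $\mu_j([-t,0))=\nu_j([a-t,a))$. So for $0\le t\le s_\ell$,
$$\big|\bar\mu([-t,a-t))-\bar\mu([0,a))\big|=\big|\bar\mu([-t,0))-\bar\mu([a-t,a))\big|\le\Delta_j(J_\ell).$$
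It follows that, for $i\in T_\ell$,
$$\big|az_i^\ell/p_i-\bar\mu([0,a))\big|\le\Delta_i(J_\ell)+\Delta_j(J_\ell).$$
Averaging with weights $p_i/M_\ell$ gives a corresponding bound for $a\rho_\ell$. For $i\in C_\ell$, combine the two bounds and use $p_i/a\le8$:
$$|z_i^\ell-p_i\rho_\ell|\le8\Big(\Delta_i(J_\ell)+2\Delta_j(J_\ell)+\sum_{k\in T_\ell}\frac{p_k}{M_\ell}\Delta_k(J_\ell)\Big).$$
Put $g_i^2=h_i^2+\sum_{k\in T_\ell}p_kh_k^2/M_\ell$. By (3), (5), Jensen's inequality and $h_j\le h_i$,
$$e_i:=|q_i-z_i^\ell|+|z_i^\ell-p_i\rho_\ell|\lesssim g_i\sqrt{v_\ell}+g_i^2 .\tag{6}$$
Since $|C_\ell|\le8M_\ell/s_\ell$, we also have
$$\sum_ig_i^2\le I+8\sum_kh_k^2\sum_{\ell:\,k\in T_\ell}\frac{p_k}{s_\ell}\le17I.\tag{7}$$

**Between classes.** By (1), $\sum_iz_i^\ell=n$ for each $\ell$. Hence $\rho_1=1$ and $M_\ell\rho_\ell=n-\sum_{i\notin T_\ell}z_i^\ell$. For $\ell<L$ this implies
$$\beta_\ell:=M_{\ell+1}(\rho_{\ell+1}-\rho_\ell)=\sum_{i\notin T_{\ell+1}}(z_i^\ell-z_i^{\ell+1})+\sum_{i\in C_\ell}(p_i\rho_\ell-z_i^\ell).$$
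Set $\beta_L=0$. We have $\mathrm{Rem}_1=\mathbb E_QX(y)$ and
$$\mathrm{Rem}_\ell-\mathrm{Rem}_{\ell+1}=\sum_{i\in C_\ell}y_i(q_i-p_i\rho_\ell)+\beta_\ell\bar y_{\ell+1}.$$
Sum over $\ell<r$ and apply (5). With $\varphi_\ell=\sum_{\ell\le k<r}|\bar y_{k+1}|\kappa_k$, we obtain
$$|\mathbb E_QX(y)-\mathrm{Rem}_r|\le\sum_{\ell<r}\sum_{i\in C_\ell}\Big[(|y_i|+|\bar y_{\ell+1}|)e_i+\int\varphi_\ell\,d\Delta_i\Big].$$
Because $\sum_k\kappa_k\le1$, we have $\varphi_\ell\le\|y\|_\infty$ and $\varphi_\ell^2\le\sum_{\ell\le k<r}\bar y_{k+1}^2\kappa_k$. The claim follows from (3), (6), (7) and Cauchy–Schwarz. ∎

We need two bounds on $v_\ell$.

**Lemma 8.** For every $\ell$:

(a) $v_\ell\lesssim q_i+h_i^2$ for all $i\in C_\ell$.

(b) $M_\ell v_\ell\lesssim\int_{-2s_\ell}^{2s_\ell}\sum_{i\in T_\ell}q_i(x)\,dx+s_\ell I$.

*Proof.* (a) By (4), $\bar\mu([-p_i,0))\lesssim q_i+h_i^2$. Since $\nu_i(B+p_i)=\mu_i(B)$, (4) also gives $\bar\mu(B\pm p_i)\lesssim\bar\mu(B)+h_i^2$ for sets inside $[-8,8]$. Sixteen consecutive translates of $[-p_i,0)$ cover $[-8p_i,8p_i)\supset J_\ell$.

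(b) By (4), $p_iv_\ell\lesssim p_i\mu_i(J_\ell)+s_\ell h_i^2$ for $i\in T_\ell$. By Fubini's theorem, $p_i\mu_i(J_\ell)\le\int_{-2s_\ell}^{2s_\ell}q_i(x)\,dx$. Sum over $i\in T_\ell$. ∎

### B.4 Proof of the Hoeffding inequality (Theorem 1)

Let $\|y\|_\infty\le1$ and take $r=L+1$ in Lemma 7. The remainder vanishes. By Lemma 8(a) and $\sum_iq_i=n$,
$$V_r\le3\sum_\ell|C_\ell|v_\ell\lesssim n+I .$$
Thus $|\mathbb E_QX(y)|\lesssim\sqrt{nI}+I$. When $I>n$, we use $|X(y)|\le2n$ instead. In both cases Lemma 6 gives
$$|\mathbb E_QX(y)|\le C_0\sqrt{n\,\mathrm{KL}}\tag{8}$$
for a universal $C_0$. By the Gibbs variational formula,
$$\log\mathbb Ee^{\lambda X(y)}=\sup_Q\{\lambda\mathbb E_QX(y)-\mathrm{KL}\}\le C_0^2\lambda^2n/4 .\qquad∎$$

### B.5 A Bernstein inequality on a likely event

For $m>0$, let $\Lambda(m)$ be the union of the classes $C_\ell$ with $M_\ell\le m$. It equals some $T_r$ and has mass at most $m$. Put $Y_m(x)=\sum_{i\in\Lambda(m)}O_i(x)$. Let $G_m$ be the event that, for every real $m'\ge m$ and every $t\in(0,2]$,
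$$Y_{m'}(0)\le4m'\qquad\text{and}\qquad\frac1{2t}\int_{-t}^tY_{m'}(x)\,dx\le4m' .$$

**Lemma 9.** If $m\ge\sqrt n$, then $P(G_m^c)\lesssim e^{-cm^2/n}$.

*Proof.* By monotonicity, it suffices to obtain the bound $2m'$ for $m'\in\{m,2m,4m,\dots\}$. Fix such an $m'$ and $\lambda>0$. The process $\Phi(x)=e^{\lambda(Y_{m'}(x)-m')}$ is stationary, and $\mathbb E\Phi(0)\le e^{C\lambda^2n}$ by Theorem 1.

Let $\Phi^*$ be its centered maximal function over radii at most $2$. Stationarity and the Hardy–Littlewood weak-type inequality give
$$P(\Phi^*(0)>s)=\mathbb E\big|\{x\in[0,1]:\Phi^*(x)>s\}\big|\lesssim\mathbb E\Phi(0)/s .$$
If an average of $Y_{m'}$ exceeds $2m'$, then $\Phi^*(0)>e^{\lambda m'}$ by Jensen's inequality. Optimizing $\lambda$ bounds this probability by $O(e^{-cm'^2/n})$. Theorem 1 gives the same bound for $Y_{m'}(0)>2m'$. Now sum over $m'$. ∎

Define $\omega_\ell=s_\ell(|C_1|+\dots+|C_\ell|)$ and
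$$\|y\|_p^2=\sum_ip_iy_i^2,\qquad\|y\|_*^2=\sum_{\ell<L}\omega_\ell\,\bar y_{\ell+1}^2 .$$
Summing the geometric scales item by item shows that $\sum_\ell\omega_\ell\le16n$.

**Lemma 10.** Let $m>0$, and let $y$ vanish on $\Lambda(m)$. For all $u\ge0$,
$$P\Big(G_m\cap\big\{|X(y)|>C\big[\sqrt u\,(\|y\|_p+\|y\|_*)+u\|y\|_\infty\big]\big\}\Big)\le2e^{-u}.$$

*Proof.* Suppose that $Q(G_m)=1$, and choose $r$ with $T_r=\Lambda(\max\{m,I\})$.

For $\ell<r$ we have $M_\ell>\max\{m,I\}$ and $T_\ell=\Lambda(M_\ell)$. Lemma 8(b) and the definition of $G_m$ give $v_\ell\lesssim s_\ell$. Since $\int\kappa_k\,d\bar\mu\le v_k$, it follows that $V_r\lesssim\|y\|_p^2+\|y\|_*^2$.

If $I\le m$, then $\mathrm{Rem}_r=0$. If $I>m$, the definition of $G_m$ gives $\sum_{i\in T_r}q_i\le4I$ and $\sum_{i\in T_r}z_i^r\le8I$. Hence $|\mathrm{Rem}_r|\le12I\|y\|_\infty$.

Lemmas 6 and 7 now yield
$$|\mathbb E_QX(y)|\lesssim\sqrt{\mathrm{KL}}\,(\|y\|_p+\|y\|_*)+\mathrm{KL}\,\|y\|_\infty .$$
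Apply Lemma 5 to $\pm X(y)$. ∎

The extra seminorm can be much larger than $\|y\|_p$. However, its Gaussian width is small even over the whole cube.

**Lemma 11.** For independent standard Gaussians $\xi_\ell$,
$$\mathbb E\sup_{\|y\|_\infty\le1}\sum_{\ell<L}\xi_\ell\sqrt{\omega_\ell}\,\bar y_{\ell+1}\lesssim\sqrt n .$$

*Proof.* Split $[L-1]$ into nonempty consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ according to the value of $\lfloor\log_2(n/M_{\ell+1})\rfloor$. This value is at least $g-1$ on $\mathcal B_g$. So $M_\ell\le n2^{2-g}$ for $\ell\in\mathcal B_g$, and hence $\sum_{\ell\in\mathcal B_g}s_\ell|C_\ell|\lesssim n2^{-g}$.

If $k\in\mathcal B_{g'}$ and $g'\le g$, then $\sum_{\ell\in\mathcal B_g,\,\ell\ge k}s_\ell\le2^{1+g'-g}s_k$. Therefore
$$\Omega_g:=\sum_{\ell\in\mathcal B_g}\omega_\ell\lesssim\sum_{g'\le g}n2^{-g'}2^{g'-g}=ng2^{-g}.$$
Within a block, $M_{\ell+1}$ varies by a factor of at most $2$. The expected supremum for block $g$ is thus
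$$\sum_ip_i\,\mathbb E\Big|\sum_{\ell\in\mathcal B_g:\,i\in T_{\ell+1}}\frac{\xi_\ell\sqrt{\omega_\ell}}{M_{\ell+1}}\Big|\le2\sqrt{\Omega_g}.$$
Summing over $g$ proves the claim. ∎

### B.6 Covering the sample by an independent sample

Call an item *early* if it is among the first $\lceil N/2\rceil$ items of $\sigma$.

**Lemma 12.** There are a universal integer $b\ge3$ and a coupling of $(\sigma,U)$ with i.i.d. $\mathrm{Exp}(1)$ variables $E_1,\dots,E_N$ such that, for $i\in C_\ell$,
$$\mathbb P(i\text{ is early},\ O_i=1,\ E_i>bp_i)\le2bp_i\,\frac n{M_\ell^2}\,e^{-M_\ell^2/n}.$$

*Proof.* **The coupling.** Draw $U$, and give each item two independent $\mathrm{Exp}(1)$ clocks $E_i$ and $E_i'$. Build $\sigma$ one step at a time. A remaining item is *armed* if placing it next would select it. Its clock $E_i$ runs while it is armed, and $E_i'$ runs otherwise. The first item whose running clock expires is placed next.

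By memorylessness, that item is uniform among those remaining. Step $k$ lasts $\eta_k/(N-k+1)$, where the $\eta_k$ are i.i.d. $\mathrm{Exp}(1)$ and independent of $(\sigma,U)$.

Let $\tau_i$ be the time for which $E_i$ runs during the first $\lceil N/2\rceil$ steps. Let $\tilde\tau_i$ be the value that it would take if $E_i$ were infinite. Then $\tilde\tau_i$ is independent of $E_i$, and $\tau_i=\min\{E_i,\tilde\tau_i\}$. Item $i$ is early and selected exactly when $E_i\le\tilde\tau_i$. Conditioning on $\tilde\tau_i$ shows that the probability in the lemma equals
$$\mathbb P(bp_i<E_i\le\tilde\tau_i)=\mathbb E(\tau_i-bp_i)_+ .\tag{9}$$

**Bounding the armed time.** Let $K_\ell$ count the indices $k\in[N]$ with $S_{k-1}\in[-s_\ell,0)+\mathbb Z$. Item $i$ is armed only at such steps, and $\mathbb E_QK_\ell\le Nv_\ell$ for every $Q$.

By (8) and the shift symmetry, $\sum_{j\in T_\ell}q_j(x)\le M_\ell+C_0\sqrt{n\,\mathrm{KL}}$ for every $x$. Lemmas 8(b), 6 and 5 show that, with probability at least $1-e^{-u}$,
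$$K_\ell\lesssim Ns_\ell\Big(1+\frac{\sqrt{nu}+u}{M_\ell}\Big).$$
A sum of $K$ independent $\mathrm{Exp}(1)$ variables exceeds $2K+2u$ with probability at most $e^{-u}$. Outside such an event, $\tau_i\le4(K_\ell+u)/N$.

Now take $u=tM_\ell^2/n$ with $t\ge1$. Use $M_\ell\le n$, $1/N\le s_\ell/M_\ell$ and $s_\ell<8p_i$. For a large universal $b$, we obtain
$$\mathbb P(\tau_i>bp_it)\le2e^{-tM_\ell^2/n}.$$
Integrating over $t\ge1$ in (9) completes the proof. ∎

### B.7 Proofs of the uniform bounds (Theorems 2 and 4)

For a pseudometric space $(T,d)$, let
$$\gamma_\alpha(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/\alpha}d(t,T^{(k)}).$$
The infimum is over subsets with $|T^{(0)}|=1$ and $|T^{(k)}|\le2^{2^k}$. Up to universal constants, $\gamma_1$ and $\gamma_2$ are subadditive in $d$, and do not increase under contractions or passage to subsets. We use four published results.

- **(F1) Decomposition** (Bednorz & Martynek, 2022; Talagrand, 2021, Theorem 6.8.3). If $\mathcal F$ is finite and $w(f)=0$ for all $f\in\mathcal F$, then $\mathcal F\subset\mathcal F_1+\mathcal F_2$, where $0\in\mathcal F_1$ and
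$$\sqrt n\,\gamma_2(\mathcal F_1,L^2(w))+\gamma_1(\mathcal F_1,\|\cdot\|_\infty)+\mathbb E\sup_{g\in\mathcal F_2}\sum_{k\le n}|g(Z_k)|\lesssim D_n(\mathcal F).$$
- **(F2) Chaining** (Dirksen, 2015, Theorem 3.5). Suppose that $\mathbb P(|W_s-W_t|>\sqrt u\,d_2(s,t)+u\,d_1(s,t))\le2e^{-u}$ for all $s,t\in T$ and $u\ge0$. For $t_0\in T$ and $u\ge1$, with probability at least $1-e^{-u}$,
$$\sup_t|W_t-W_{t_0}|\lesssim\gamma_2(T,d_2)+\gamma_1(T,d_1)+\sqrt u\,\mathrm{diam}_{d_2}T+u\,\mathrm{diam}_{d_1}T .$$
- **(F3) Majorizing measures** (Talagrand, 2021). A centered Gaussian process $(W_t)$ with canonical metric $d$ satisfies $\gamma_2(T,d)\lesssim\mathbb E\sup_tW_t$.
- **(F4) Nonnegative classes** (Boucheron et al., 2013, Theorem 6.12). Let $W$ be the supremum of a finite sum $\sum_kg(Z_k)$ over a class of $[0,4]$-valued functions. Then $W\lesssim\mathbb EW+u$ with probability at least $1-e^{-u}$, since $W/4$ is self-bounding.

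By approximation, we may assume that $\mathcal F$ is finite. Since $X$ vanishes on constants, we may center its members, so that $\mathcal F\subset[-2,2]^N$. Write $D=D_n(\mathcal F)$.

It suffices to prove each bound with $u\ge1$ in place of $\log(2/\delta)$ and with failure probability $O(e^{-u})$. We may assume $u\le n/16$, because otherwise both bounds follow from $|X(f)|\le4n$.

**Choice of parameters.** For Theorem 2, use the dyadic classes and $m=C\sqrt{nu}$. Take $C\ge1$ large enough that Lemma 9 gives $P(G_m^c)\lesssim e^{-u}$.

For Theorem 4, let $s$ be the least power of $2$ with $s\ge\min\{1,2n/N\}$. Merge all dyadic classes of scale at most $s$ into one last class of scale $s$. This is valid because $p_i\ge n/(2N)>s/8$. By Markov's inequality, that class contains at least $N/2$ items. Hence $M_\ell\ge n/4$ for all $\ell$.

In this case take $m=n/5$. Then $\Lambda(m)=\emptyset$, and $G_m$ always holds because $Y_{m'}\le n$ and $Y_{m'}=0$ for $m'<n/4$. Moreover, $\bar y_{\ell+1}^2\le4\|y\|_p^2/n$, so $\|y\|_*\le8\|y\|_p$.

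**Splitting the class.** Write each $f$ as $f^{(1)}+f^{(2)}$ using (F1). Obtain $y_f$ by clipping $f^{(1)}$ to $[-2,2]$ and setting it to zero on $\Lambda(m)$. Let $g_f=\min\{|f^{(2)}|,4\}$. Outside $\Lambda(m)$ we have $|f-y_f|\le g_f$. Therefore
$$|X(f)|\le|X(y_f)|+\sum_{i\notin\Lambda(m)}O_ig_f(i)+\sum_ip_ig_f(i)+2\sum_{i\in\Lambda(m)}(O_i+p_i).\tag{10}$$
The third term is $O(D)$ by (F1). The fourth is at most $10m$ on $G_m$, and is zero for Theorem 4.

**The first term.** Let $T=\{y_f:f\in\mathcal F\}\cup\{0\}$. By Lemma 10, the process $W_y=X(y)\mathbf 1_{G_m}$ satisfies (F2) with the metrics induced by $C(\|\cdot\|_p+\|\cdot\|_*)$ and $C\|\cdot\|_\infty$. Clipping and restriction are contractions, so (F1) gives
$$\gamma_2(T,\|\cdot\|_p)+\gamma_1(T,\|\cdot\|_\infty)\lesssim D.$$

For Theorem 2, (F3) and Lemma 11 give $\gamma_2(T,\|\cdot\|_*)\lesssim\sqrt n$. The two diameters are $O(\sqrt n)$ and $O(1)$. Hence $\sup_T|W_y|\lesssim D+\sqrt{nu}$ with probability at least $1-e^{-u}$.

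For Theorem 4, $\|\cdot\|_*$ is dominated by $\|\cdot\|_p$, and
$$\|y_f\|_p\le\|f\|_p+\|g_f\|_p\lesssim\sqrt V+\sqrt D .$$
Hence $\sup_T|W_y|\lesssim D+\sqrt{Vu}+u$ with probability at least $1-e^{-u}$.

**The second term.** It suffices to bound the contribution of early items. Rotation makes all the other items early and preserves every $O_i$, so they obey the same tail bound.

Use the coupling of Lemma 12. The set $\{i:E_i\le bp_i\}$ has the law of $\{Z_1,\dots,Z_\Pi\}$, where $\Pi\sim\mathrm{Poisson}(bn)$ is independent of the $Z_k$. We have $\mathbb P(\Pi>2bn)\le e^{-n}$. Splitting $2bn$ draws into $2b$ blocks, (F1) and (F4) give
$$\sup_f\sum_{i:\,E_i\le bp_i}g_f(i)\lesssim D+u$$
with probability $1-O(e^{-u})$.

Let $\mathcal E$ be the number of early selected items outside $\Lambda(m)$ with $E_i>bp_i$. They contribute at most $4\mathcal E$.

For Theorem 2, group these items according to $2^km<M_\ell\le2^{k+1}m$. Lemma 12 gives
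$$\mathbb E\mathcal E\lesssim\sum_{k\ge0}2^{k+1}m\,e^{-4^km^2/n}\lesssim me^{-u}.$$
So $\mathcal E\le m$ with probability $1-O(e^{-u})$.

For Theorem 4, $M_\ell\ge n/4$ gives $\mathbb E\mathcal E\lesssim e^{-n/16}\le e^{-u}$. So $\mathcal E=0$ with probability $1-O(e^{-u})$.

Substituting these bounds into (10) proves both theorems. ∎

## C Proof of the lower bound (Theorem 3)

Let $\theta=t/n\le1/4$ and $N=2n$. Give probability $\theta$ to the $n$ items of $A$, and $1-\theta$ to the others. Assign the sign $+1$ to items of $A$ and $-1$ to the rest. If $W_k$ is the sum of the first $k$ signs in the shuffled order, then $S_k\equiv U+\theta W_k\pmod1$.

Let $b=\lfloor\min\{1/(4\theta),\sqrt n\}\rfloor\ge1$. Suppose that $U\in(1/4,3/4)$ and $\max_k|W_k|\le b$. Then $U+\theta W_k\in(0,1)$ for every $k$. No step of length $\theta$ reaches an integer, so no item of $A$ is selected.

The sequence $(W_k)$ is a simple random walk conditioned on $W_{2n}=0$, an event of probability $\binom{2n}n4^{-n}\le n^{-1/2}$. The transition matrix of the walk killed outside $\{-b,\dots,b\}$ is symmetric, with top eigenvalue $\cos\frac{\pi}{2b+2}$. The corresponding unit eigenvector has squared entry $1/(b+1)$ at $0$.

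Since $2n$ is even, every term in the spectral expansion of the return probability is nonnegative. Keeping only the top term gives
$$\mathbb P\big(\max_k|W_k|\le b\big)\ge\frac{\sqrt n}{b+1}\cos^{2n}\frac\pi{2b+2}\ge\frac12\exp\Big(-\frac{\pi^2n}{2(b+1)^2}\Big).$$
Here we used $b+1\le2\sqrt n$, and $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$.

Finally, $n/(b+1)^2\le1+16n\theta^2$, and the condition on $U$ holds independently with probability $1/2$. The probability of missing $A$ is therefore at least
$$\tfrac14\exp(-5-80n\theta^2)\ge\exp(-7-80t^2/n).\qquad∎$$
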